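# On the Recovery Threshold of Sparse Autoencoders: Identifiability beyond Extreme Sparsity and a Matching Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) are trained to reconstruct superposed activations, in the hope that their latents will reproduce the underlying features. Cui et al. (2025) analyzed tied SAEs and argued for recovery under extreme sparsity, where an input has at most one active feature, and for geometries holding at most two features per dimension. We determine how much sparsity is needed. Suppose that $n$ features are superposed in $n_p$ dimensions and that $k\to\infty$ of them are active on average. For SAEs with normalized weights, recovery with vanishing relative error is possible if and only if $k\log(en/k)=o(n_p)$. Below this threshold, every near-minimizer of the Top-$K$ reconstruction loss with $K\sim k$ recovers the features and their directions. This holds for a class of geometries that contains both those of Cui et al. and random ones, and the learned dictionary need not be assumed incoherent. Above the threshold, recovery fails for every geometry, width and training objective.

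## 1 Introduction

The superposition hypothesis holds that a network stores more features than it has dimensions by assigning them overlapping directions (Elhage et al., 2022). SAEs are the standard tool for undoing this overlap (Bricken et al., 2023; Gao et al., 2024). They never see the features, so it is not clear that good reconstruction should imply recovery.

Cui et al. (2025) gave this problem a precise form. They proposed the transposed superposition matrix as a closed-form minimizer of the tied SAE loss. They argued that it is unique and recovers the features when the probability $S$ that a feature is inactive tends to one. Their limit keeps $n$ fixed, so the expected number $k=n(1-S)$ of active features tends to zero. They also require non-positive interferences, which forces $n\le 2n_p$. SAEs are meant for the opposite situation, with many features per dimension and many active at once. This leaves a quantitative question: *How sparse must the features be for SAE training to recover them?*

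We show that the answer is governed by the *load*

$$\rho=\frac{k\log(en/k)}{n_p}=\frac{n(1-S)}{n_p}\log\frac{e}{1-S}.$$

The paper makes three contributions.

- We prove that when $\rho\to0$, the closed form is asymptotically optimal for the Top-$K$ loss, and every other asymptotically optimal SAE with bounded rows recovers the features too. The number of features may be as large as $e^{o(n_p)}$. When $n=O(n_p)$, it suffices that $S\to1$, however slowly.
- We prove that when $\rho\not\to0$, no SAE with normalized rows recovers the features, whatever the superposition matrix. In particular, reweighting the loss cannot move the threshold.
- We show that the exact optimality and uniqueness claims of Cui et al. (their Theorems 1 and 3) do not hold as stated. Among their geometries, we identify those for which the closed form is exactly optimal.

## 2 Related Works

### 2.1 Superposition and Feature Readout

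Several works ask when features can be read out if the superposition matrix is known. Garg et al. (2026) show that a linear readout valid on all $k$-sparse inputs needs dimension nearly quadratic in $k$. For typical inputs, dimension $O(k\log n)$ suffices (Schnass & Vandergheynst, 2007; Vompa, 2026). Li et al. (2026) find sharp thresholds for a threshold layer with a Gaussian dictionary and Boolean inputs. Our positive result concerns weights learned without supervision, and our lower bound holds for all dictionaries.

Using the capacity of a Gaussian channel to bound sparse recovery is a standard method (Wainwright, 2009; Price & Woodruff, 2011). Our data are noiseless, so we add noise only in the proof and use the form of the encoder to show how much information survives it.

### 2.2 Identifiability of Sparse Autoencoders

Tang et al. (2025) extend the framework of Cui et al. to untied models. They approximate the loss for $k\le1$ and exhibit non-identifiability. Rangamani et al. (2017) show that the gradient is small near the true dictionary, and Chen et al. (2025) prove recovery for a particular training algorithm. Chanin & Garriga-Alonso (2025) observe that a wrong number of active latents causes feature mixing.

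The closest guarantees follow the line of stable dictionary identification (Garfinkle & Hillar, 2019). Nelson et al. (2026) prove near-identifiability for SAEs whose learned dictionaries satisfy an approximate restricted isometry property. Their error vanishes with the pointwise reconstruction error, for fixed sparsity and a fixed data distribution. Peng et al. (2026) prove that near-optimal dictionaries recover the prevalent features. They work at a given support size, allow arbitrary encoders, and optimize over dictionaries with a lower restricted isometry property.

These two results allow dependent features and untied weights, which our positive result does not. Ours assumes only a norm bound on the learned rows, treats the one-layer encoder itself, and lets $k$ grow up to the point where recovery becomes impossible. To our knowledge, it is the first guarantee for SAE loss minimizers with a matching converse.

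## 3 Preliminaries & Mathematical Formulations

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_0$ for the number of nonzero entries. Logarithms are natural. The function

$$\psi(s)=s\log(en/s)/n_p$$

is increasing on $(0,n]$, and $\rho=\psi(k)$.

**Sparsity of ground truth features.** The coordinates of $x\in\mathbb R^n$ are i.i.d. Each is zero with probability $S$, and otherwise is distributed as $v\sim\nu$. The law $\nu$ on $(0,1]$ is fixed and satisfies $\nu((0,\varepsilon])>0$ for all $\varepsilon>0$. The uniform law, used by Elhage et al. and in the experiments of Cui et al., is an example. We put $\mu_2=\mathbb Ev^2$, so that $\mathbb E\|x\|^2=k\mu_2$.

**Superposition of features.** The input is $x_p=W_px$, where $W_p\in\mathbb R^{n_p\times n}$ has unit columns $a_1,\dots,a_n$. We call $W_p$ *$\kappa$-spread* if

$$\|W_pc\|\le\big(1+\kappa\sqrt{\psi(s)}\big)\|c\|\qquad\text{for all }s\in[n]\text{ and all }c\ge0\text{ with }\|c\|_0\le s. \tag{1}$$

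This is a one-sided restricted isometry condition on non-negative vectors. For $\kappa=0$ it is equivalent to the assumption of Cui et al. that $\langle a_i,a_l\rangle\le0$ for all $i\ne l$. A constant $\kappa$ also admits generic geometries.

**Proposition 1 (Random geometries are spread).** *If the $a_i$ are independent and uniform on the unit sphere and $n_p\ge36\log(en)$, then $W_p$ is $12$-spread with probability tending to one as $n\to\infty$.*

**Sparse autoencoders.** For $W_m\in\mathbb R^{n_m\times n_p}$ with rows $w_j$ and $n_m\ge n$, the latents and the loss are those of Cui et al.:

$$x_m=\sigma(W_mx_p),\qquad \mathcal L_{\rm SAE}(W_m)=\mathbb E\|x_p-W_m^\top x_m\|^2 .$$

We call $\sigma$ a *threshold activation* if there is a measurable $t=t(u)\ge0$ such that $\sigma(u)_j$ equals $u_j$ when $u_j>t$, equals $0$ when $u_j<t$, and equals one of the two when $u_j=t$. ReLU and JumpReLU are examples. So is Top-$K$, which keeps the $K$ largest positive entries. Its threshold is the $(K+1)$-th largest positive entry, or $0$ if there is none.

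We write $\mathcal W_R$ for the set of matrices whose rows have norm at most $R$, where $R\ge1$. The usual unit normalization of decoder directions places $W_m$ in $\mathcal W_1$.

**Feature recovery.** Asymptotic statements refer to an arbitrary sequence of instances with

$$k\to\infty,\qquad \liminf n/n_p>1,$$

along which $\nu$, $\kappa$ and $R$ are fixed. An injection $\pi:[n]\to[n_m]$ defines a matrix $\Pi$ by $\Pi e_i=e_{\pi(i)}$, which reorders coordinates and pads with zeros. An SAE *recovers the features* if, for some such $\pi$,

$$\mathbb E\|x_m-\Pi x\|^2=o\big(\mathbb E\|x\|^2\big). \tag{2}$$

It also *recovers the directions* if, for the same $\pi$,

$$\frac1n\sum_{i=1}^n\|w_{\pi(i)}-a_i\|^2\to0. \tag{3}$$

A *near-minimizer* over $\mathcal W_R$ is a member whose loss is within $o(k)$ of the infimum. Every global minimizer is one.

## 4 Theoretical Results

We first state the main theorem. Section 4.1 gives a more general form of its negative half, and Section 4.2 does the same for its positive half. Section 4.3 examines the hypotheses. Proofs are deferred to Appendix A.

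**Theorem 1 (Threshold for SAE feature recovery).**

*(a) Suppose that $\rho\to0$, that $W_p$ is $\kappa$-spread, and that $n\le n_m=o(n/(1-S))$. Let $\sigma$ be Top-$K$ with $K/k\to1$. Then $(W_p,\mathbf 0)^\top$ is a near-minimizer of $\mathcal L_{\rm SAE}$ over $\mathcal W_1$, and every near-minimizer recovers the features and the directions.*

*(b) Suppose that $\rho\not\to0$. Then for every choice of $W_p$, of the width $n_m$ and of the threshold activation, no $W_m\in\mathcal W_1$ recovers the features.*

Since $1-S\le\rho$, part (a) allows any width between $n$ and a constant multiple of $n$. For a random geometry with $n=n_p^{C}$ and $C>1$ fixed, the theorem says that recovery occurs exactly when $k=o(n_p/\log n_p)$.

### 4.1 SAEs Fail above the Threshold

The lower bound involves only the encoder, and we may allow it a bias.

**Theorem 2 (Necessity of vanishing load).** *Let $W_p$ be any matrix with unit columns. Let $x_m=\sigma(W_mx_p+b_0)$, with any threshold activation and any $b_0\in\mathbb R^{n_m}$. Suppose that (2) holds and that $\|w_{\pi(i)}\|\le R$ for all but $o(n)$ indices $i$. Then $S\to1$ and*

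$$\liminf\frac{\log(1+2\mu_2\rho)}{2\mu_2\rho}\ge\frac1{R^2}. \tag{4}$$

*In particular, $\rho=O(1)$ for every $R$, and $\rho\to0$ if $R=1$.*

Theorem 2 gives Theorem 1(b). It refers to no loss, so it also applies to the reweighted SAE of Cui et al., to sparsity penalties and to untied decoders. Moreover, (3) implies its norm hypothesis for every $R>1$. Thus even an unconstrained SAE can recover both features and directions only if $\rho\to0$.

### 4.2 SAE Recovery below the Threshold

In this subsection we assume that

$$\rho\to0,\qquad W_p\text{ is }\kappa\text{-spread},\qquad n\le n_m=o\big(n/(1-S)\big). \tag{5}$$

**Theorem 3 (Optimality of the closed form).** *Assume (5), and let $\sigma$ be Top-$K$ with $K/k\to1$. Then $\mathcal L_{\rm SAE}\big((W_p,\mathbf 0)^\top\big)=o(k)$.*

The near-minimizers are therefore exactly the matrices with loss $o(k)$. The next theorem identifies all of them and completes Theorem 1(a).

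**Theorem 4 (Uniqueness).** *Assume (5). Let $\sigma$ be any threshold activation, and let $W_m\in\mathcal W_R$ satisfy*

$$\mathcal L_{\rm SAE}(W_m)=o(k),\qquad \mathbb E\|x_m\|_0\le(1+o(1))k .$$

*Then the SAE recovers the features. If $R=1$, it also recovers the directions.*

The proof rests on the following observation. Although $k$ features are active together, a latent with bounded weights almost always responds appreciably to at most one of them. To reconstruct the small activations, almost every feature needs a latent that fires whenever the feature is present. These latents use up the sparsity budget, so each must carry its feature alone.

### 4.3 The Role of the Hypotheses

**Exact optimality.** The closed form is rarely an exact minimizer.

**Proposition 2 (When the closed form is exact).** *Fix the dimensions and $0<S<1$. Let $\sigma$ be ReLU and let $W_p$ have non-positive interferences. Then $(W_p,\mathbf 0)^\top$ minimizes $\mathcal L_{\rm SAE}$ over all matrices if and only if $\langle a_i,a_l\rangle\in\{0,-1\}$ for all $i\ne l$.*

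Hence Theorem 1 of Cui et al. holds for digons but fails for the triangle.

**The activation and its budget.** The next two examples show that Top-$K$ cannot be replaced by ReLU in Theorem 1(a), and that $K/k\to1$ is needed.

**Example 1 (ReLU is not identifiable).** For any orthogonal $Q$, the matrix $W_m=[Q,-Q]^\top$ reconstructs every input exactly under ReLU. For $W_p=[I,-I]$ and $n_p\ge2$, this gives a continuum of minimizers with $n_m=n$ at every sparsity, contrary to Theorem 3 of Cui et al.

**Example 2 (A mismatched budget).** Fix $c\in(0,1)$. If $K\le(1-c)k$, a constant fraction of the active features is dropped, so (2) fails.

If $K\ge(1+c)k$, take $S\to1$ in Example 1 and let $Q$ rotate $\lfloor cn_p/4\rfloor$ disjoint coordinate planes by $45^\circ$. With probability tending to one, at most $(1+c/2+o(1))k$ pre-activations are positive, and then Top-$K$ reconstructs exactly. The squared error never exceeds $\|x_p\|^2$, so the loss is $o(k)$. However, each latent depends on at most four features. Given that a feature $i$ in a rotated plane is active, any fixed latent is therefore at most $x_i/\sqrt2$ with probability tending to one. So (2) fails.

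**The norm bound.** Theorem 2 is false for encoders of unbounded norm.

**Example 3 (Unbounded encoders).** Split the features into groups of size $g$ and give each group its own three dimensions. Within a group, put

$$\lambda_i=\|(1,i,i^2)\|,\qquad a_i=(1,i,i^2)/\lambda_i,\qquad w_i=\lambda_i(1-i^2,2i,-1).$$

Then $\langle w_i,a_l\rangle=(1-(i-l)^2)\lambda_i/\lambda_l$. The $i$-th ReLU latent lies in $[0,x_i]$, and it equals $x_i$ unless another member of the group is active. Thus (2) holds whenever $g(1-S)\to0$, which is compatible with $\rho=\frac13g(1-S)\log\frac e{1-S}\to\infty$.

## 5 Conclusion

In the framework of Cui et al., a normalized Top-$K$ SAE with the right budget does not need extreme sparsity. Minimizing its reconstruction loss recovers the features whenever $k\log(en/k)=o(n_p)$. Outside this range the obstruction lies in the one-layer encoder, so no change of loss removes it.

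## References

- T. Bricken et al. Towards monosemanticity: Decomposing language models with dictionary learning. *Transformer Circuits Thread*, 2023.
- D. Chanin and A. Garriga-Alonso. Sparse but wrong: Incorrect L0 leads to incorrect features in sparse autoencoders. arXiv:2508.16560, 2025.
- S. Chen, H. Sheen, X. Xiong, T. Wang and Z. Yang. Taming polysemanticity in LLMs: Provable feature recovery via sparse autoencoders. arXiv:2506.14002, 2025.
- J. Cui, Q. Zhang, Y. Wang and Y. Wang. On the limits of sparse autoencoders: A theoretical framework and reweighted remedy. arXiv:2506.15963, 2025.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- N. Elhage et al. Toy models of superposition. arXiv:2209.10652, 2022.
- L. Gao et al. Scaling and evaluating sparse autoencoders. arXiv:2406.04093, 2024.
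- C. Garfinkle and C. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Processing*, 2019.
- N. Garg, J. Kleinberg and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
- X. Li, L. Lin, D. Shi, J. Jiang, J. Gao and A. Han. The ball and the box: Two geometries of computation in superposition. arXiv:2610.11744, 2026.
- W. Nelson, T. Karaletsos and F. Locatello. Toward identifiable sparse autoencoders. arXiv:2605.31245, 2026.
- K. Peng, J. Kleinberg and N. Garg. A testable theory of atomic features. arXiv:2610.05794, 2026.
- E. Price and D. Woodruff. $(1+\varepsilon)$-approximate sparse recovery. *FOCS*, 2011.
- A. Rangamani et al. Sparse coding and autoencoders. arXiv:1708.03735, 2017.
- K. Schnass and P. Vandergheynst. Average performance analysis for thresholding. *IEEE Signal Processing Letters*, 2007.
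- Y. Tang et al. A unified theory of sparse dictionary learning in mechanistic interpretability: Piecewise biconvexity and spurious minima. arXiv:2512.05534, 2025.
- E. Vompa. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.
- M. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Information Theory*, 2009.

## A Proofs

We abbreviate $d=n_p$, $m=n_m$, $p=1-S$, $L=\log(1/p)$ and

$$A=W_p,\quad G=A^\top A,\quad M=W_mA,\quad y=Ax,\quad u=W_my,\quad z=\sigma(u),\quad \hat y=W_m^\top z .$$

Let $\beta_i=\mathbf 1[x_i>0]$ and $N=\sum_i\beta_i$. Latent $j$ *fires* if $z_j>0$. Every threshold activation satisfies

$$z\ge0,\qquad \langle\hat y,y\rangle=\langle z,u\rangle=\|z\|^2. \tag{6}$$

The symbols $o_P$ and $O_P$ denote orders in probability, and "whp" means with probability tending to one. Inequalities involving small parameters are asserted far enough along the sequence.

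We will often use the following *law of large numbers*. If $\phi_i$ are deterministic functions with $|\phi_i|\le1$ and $\phi_i(0)=0$, then $\sum_i\phi_i(x_i)$ has variance at most $k$, so it differs from its mean by $o_P(k)$.

### A.1 Proofs Related to Section 3

**Proof of Proposition 1.** Write $a_i=g_i/\|g_i\|$, where $g_i$ are the columns of a standard Gaussian matrix $\Gamma$. For a set $I$ of $s$ columns and $r>0$, Davidson & Szarek (2001, Theorem II.13) give

$$\mathbb P(\|\Gamma_I\|>\sqrt d+\sqrt s+r)\le e^{-r^2/2},\qquad \mathbb P(\|g_i\|<\sqrt d-1-r)\le e^{-r^2/2}.$$

Take $r=2\sqrt{s\log(en/s)}$, with $s=1$ in the second bound. Since $\binom ns\le(en/s)^s$, the total failure probability is at most $2\sum_{s\le n}(en/s)^{-s}$. This tends to zero by dominated convergence.

Outside the failure event, $\|\Gamma_I\|\le\sqrt d\,(1+3\sqrt{\psi(|I|)})$ for all $I$, and $\|g_i\|\ge\sqrt d\,(1-3\sqrt{\psi(1)})$ for all $i$. As $3\sqrt{\psi(1)}\le\frac12$, we obtain $\|A_I\|\le1+12\sqrt{\psi(|I|)}$. ∎

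### A.2 Proofs Related to Section 4.1

**Proof of Theorem 2.** In this proof $u=W_my+b_0$. Relabel the latents so that $\pi(i)=i$, and let $D=\{i\le n:\|w_i\|>R\}$, so that $|D|=o(n)$.

Under $\mathbb P^*$, let $\iota$ be uniform on $[n]$ and let $x$ be conditioned on $x_\iota>0$. Then $v=x_\iota$ has law $\nu$, and

$$\mathbb E\sum_i\beta_iF(i,x)=k\,\mathbb E^*F(\iota,x)\qquad\text{for all }F\ge0.$$

The law of $x$ under $\mathbb P^*$ has density $N/k$ with respect to $\mathbb P$, and $\mathbb E(N/k)^2\le2$. So events concerning $x$ that hold whp under $\mathbb P$ also hold whp under $\mathbb P^*$.

By (2), $\mathbb E^*(z_\iota-v)^2\to0$. Since $v>0$ has a fixed law, latent $\iota$ fires whp. Hence, under $\mathbb P^*$,

$$u_\iota-v\to0\text{ in probability},\qquad t\le u_\iota\text{ whp}. \tag{7}$$

*Step 1: $p\to0$.* Suppose that $p\ge p_0>0$ along a subsequence. Given $\iota$, the variable $u_\iota-v$ is a constant plus $\sum_l(M_{\iota l}-\mathbf 1[l=\iota])x_l$. The $x_l$ are independent, and each has variance at least $p_0\operatorname{Var}(v)>0$.

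For a random $X\in[0,1]$ with independent copy $X'$, and for $|c|\le1$,

$$|\mathbb Ee^{\mathrm icX}|^2=\mathbb E\cos(c(X-X'))\le1-\tfrac23c^2\operatorname{Var}X .$$

Therefore, for $\iota\notin D$,

$$\Big|\mathbb E^*\big[e^{\mathrm i(u_\iota-v)/(2R)}\,\big|\,\iota\big]\Big|^2\le\exp\Big(-\frac{p_0\operatorname{Var}(v)}{6R^2}\sum_l(M_{\iota l}-\mathbf 1[l=\iota])^2\Big).$$

The left side tends to one in probability by (7). So for $(1-o(1))n$ indices $i$, row $i$ of $M$ is within $o(1)$ of $e_i$, uniformly. The principal submatrix on these indices has trace and squared Frobenius norm both equal to $(1+o(1))n$. Its rank is at least $\operatorname{tr}^2/\|\cdot\|_F^2=(1-o(1))n$. This contradicts $\operatorname{rank}M\le d$ and $\liminf n/d>1$. Thus $L\to\infty$.

*Step 2: few pre-activations are large.* Fix $\varepsilon>0$ and let $N_\varepsilon=\#\{i:0<x_i\le\varepsilon\}$. By (7),

$$\mathbb E\big[\mathbf 1[t>2\varepsilon]\,N_\varepsilon/k\big]=\mathbb P^*(t>2\varepsilon,\ v\le\varepsilon)\to0 .$$

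Also $N_\varepsilon/k\to\nu((0,\varepsilon])>0$ in mean square. Hence $\mathbb P(t>2\varepsilon)\to0$, and this holds for every $\varepsilon$. Since $\mathbb E\|z\|^2=O(k)$, we have whp

$$\#\{j:u_j>\varepsilon\}\le\|z\|^2/\varepsilon^2\le kL. \tag{8}$$

*Step 3: active features keep a high rank under noise.* Let $Y=y+g/\sqrt{2L}$, with $g\sim\mathcal N(0,I_d)$ independent of everything else. For $j\in[n]\setminus D$ put $U_j=u_j+\langle w_j,g\rangle/\sqrt{2L}$, and for $j\in D$ put $U_j=-\infty$. These are functions of $Y$. Let $r_i$ be the rank of $U_i$ among $U_1,\dots,U_n$ in decreasing order, with ties broken by index.

Under $\mathbb P^*$ we have $U_\iota\ge v-\varepsilon$ whp. In that case, each $j$ with $U_j\ge U_\iota$ lies outside $D$ and satisfies

$$u_j>\varepsilon\qquad\text{or}\qquad \langle w_j,g\rangle/\sqrt{2L}\ge v-2\varepsilon .$$

Given $v$, the second event has probability at most $p^{q(v)}$, where $q(v)=(v-2\varepsilon)_+^2/R^2\le1$. By (8) and Markov's inequality, whp

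$$r_\iota\le kL+Ln\,p^{q(v)}\le2kL\,p^{q(v)-1}.$$

Since $r_\iota\le n=k/p$ always, it follows that

$$\mathbb E^*\log(1+Lr_\iota/k)\le\big(1-\mathbb Eq(v)+o(1)\big)L. \tag{9}$$

*Step 4: comparison with channel capacity.* Given $Y$, assign the probability $k/(k+Lr_i)$ to the event $\beta_i=1$. Conditional entropy is subadditive and is bounded by cross-entropy, so

$$H(\beta\mid Y)\le k\,\mathbb E^*\log\Big(1+\frac{Lr_\iota}k\Big)+\sum_{r=1}^n\log\Big(1+\frac k{Lr}\Big).$$

The last sum is at most the corresponding integral over $(0,n)$, which is

$$n\log(1+p/L)+(k/L)\log(1+L/p)=O(k).$$

As $H(\beta)\ge kL$, (9) gives $I(\beta;Y)\ge(\mathbb Eq(v)-o(1))kL$.

On the other hand, $\operatorname{tr}\operatorname{Cov}(y)\le k\mu_2$. The isotropic Gaussian maximizes differential entropy for a given total variance, so

$$I(\beta;Y)\le I(y;Y)\le\frac d2\log\Big(1+\frac{2\mu_2kL}d\Big)\le\frac d2\log(1+2\mu_2\rho).$$

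Finally, $kL=(1-o(1))\rho d$, and $\mathbb Eq(v)\to\mu_2/R^2$ as $\varepsilon\to0$. This proves (4). The last assertions hold because $\log(1+s)/s$ decreases strictly from $1$ to $0$ on $(0,\infty)$. ∎

### A.3 Proofs Related to Section 4.2

Assume (5) and $W_m\in\mathcal W_R$. Put

$$B=4R^2(1+\kappa^2),\qquad \delta=(\rho+pm/n)^{1/10}\to0,\qquad \bar y=\mathbb Ey,\qquad b_j=\langle w_j,\bar y\rangle .$$

Note that $p\le k/d\le\rho\le\delta^{10}$. Applying (1) to the positive and negative parts of a vector gives

$$R^2\|A_I\|^2\le B\max\{1,\psi(|I|)\}\qquad\text{for all nonempty }I\subseteq[n]. \tag{10}$$

In particular $\|A\|^2\le Bn/d$. This bound, and (1) for $c=e_i+e_l$, give

$$\|\bar y\|^2\le Bk\rho,\qquad \sum_{i,l}G_{il}^2\le Bn^2/d,\qquad \max_{i\ne l}G_{il}\le(1+\kappa\sqrt\rho)^2-1<\delta. \tag{11}$$

We test the reconstruction against the following random vectors. A *probe* is a deterministic choice of a permutation $i\mapsto i'$ of $[n]$ and of measurable functions $f_i:[0,1]\to[-1,1]$ with $f_i(0)=0$. It may vary along the sequence. It defines

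$$y'=\sum_i\big(f_i(x_i)-\mathbb Ef_i(x_i)\big)a_{i'},\qquad u_j'=\langle w_j,y'\rangle .$$

By independence, $\mathbb E\|y'\|^2\le k$. The *trivial probe* has $i'=i$ and $f_i(v)=v$, so that $y'=y-\bar y$.

**Lemma 1.** *For every probe,*

$$\langle y,y'\rangle=\sum_iG_{ii'}\,\mathbb E[x_if_i(x_i)]+o_P(k).$$

*Moreover, $\mathbb E\|y\|^2=k\mu_2+o(k)$, and $\|y\|^2/k$ is uniformly integrable.*

*Proof.* By (11), $\langle\bar y,y'\rangle=o_P(k)$. With tildes denoting centered variables,

$$\langle y-\bar y,y'\rangle=\sum_{i,l}G_{il'}\tilde x_i\tilde f_l .$$

The terms with $i=l$ are independent. Their sum has variance at most $4k$ and has the stated mean up to $O(pk)$. The other terms have mean zero, and those belonging to different unordered pairs $\{i,l\}$ are orthogonal. Their sum has second moment at most $2p^2\sum_{i,l}G_{il}^2\le2Bk^2/d=o(k^2)$.

The trivial probe and (11) now give $\|y\|^2/k\to\mu_2$ in probability. Also $\mathbb E\|y\|^2=n\operatorname{Var}(x_1)+\|\bar y\|^2=k\mu_2+o(k)$. Scheffé's lemma gives convergence in $L^1$, and hence uniform integrability. ∎

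Given a probe, define

$$H_j=\{i:|M_{ji}|>\delta\text{ or }|M_{ji'}|>\delta\},\qquad N_j=\sum_{i\in H_j}\beta_i,$$

and define $\xi_j,\xi_j'$ by

$$u_j=b_j+\sum_{i\in H_j}M_{ji}x_i+\xi_j,\qquad u'_j=\sum_{i\in H_j}M_{ji'}f_i(x_i)+\xi_j'. \tag{12}$$

Latent $j$ is *clean* at $x$ if $N_j\le1$ and $|\xi_j|,|\xi_j'|\le8\delta$.

**Lemma 2.** *For every probe,*

$$\sum_{j\text{ not clean}}\big(1+N_j+(u_j-b_j)^2+u_j'^2\big)=o_P(k).$$

*Proof.* Fix $j$. All estimates below are uniform in $j$. Let $(c_i,\phi_i,\xi)$ stand for either $(M_{ji},x_i,\xi_j)$ or $(M_{ji'},f_i(x_i),\xi_j')$. In both cases,

$$\xi=\sum_{i\notin H_j}c_i(\phi_i-\mathbb E\phi_i)-\sum_{i\in H_j}c_i\mathbb E\phi_i .$$

Order the features so that $|c_1|\ge|c_2|\ge\cdots$. Let $s_0$ be the largest $s\in[n]$ with $\psi(s)\le1$, and let $\ell_s=\log(en/s)$. By (10), $\sum_{i\le s}c_i^2\le B\max\{1,\psi(s)\}$ for all $s$. Hence

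$$\sum_{s\le s_0}c_s^2\le B,\qquad c_s^2\le B\ell_s/d\le B\rho<\delta^2\quad(s>s_0).$$

Applying this in both cases shows that $|H_j|\le2B/\delta^2$.

Put $\lambda=\pm L/(2\delta)$, $\alpha=B\lambda^2/d$ and $r_s=\lambda c_s\phi_s$. We use the inequality $e^r\le1+r+\frac12r^2e^{|r|}$.

If $s\le s_0$ and $s\notin H_j$, then $|r_s|\le L/2$, so

$$\log\mathbb Ee^{r_s-\mathbb Er_s}\le\tfrac12\lambda^2c_s^2\sqrt p .$$

These terms sum to at most $BL^2\sqrt p/\delta^2=o(1)$, because $\delta^2\ge p^{1/5}$.

If $s>s_0$, put $\bar r=\mathbb E[r_s\mid\beta_s=1]$. Then

$$\log\mathbb Ee^{r_s-\mathbb Er_s-\alpha\beta_s}\le p\Big[(e^{-\alpha}-1)(1+\bar r)+\tfrac12\lambda^2c_s^2e^{|\lambda c_s|-\alpha}\Big]\le2p\alpha\ell_se^{\ell_s/4}.$$

For the last inequality, the first term in brackets is at most $(|\bar r|-1)_+\le\lambda^2c_s^2\le\alpha\ell_s$, and $|\lambda c_s|-\alpha\le\sqrt{\alpha\ell_s}-\alpha\le\ell_s/4$. Since $\sum_s\ell_se^{\ell_s/4}=O(n)$, these bounds sum to $O(k\alpha)$.

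On the event $\mathcal G=\{N\le2k\}$, inserting the factors $e^{-\alpha\beta_s}$ costs a factor of at most $e^{2k\alpha}$. Furthermore,

$$k\alpha\le BL\rho/\delta^2=o(L),\qquad \Big|\lambda\sum_{i\in H_j}c_i\mathbb E\phi_i\Big|\le BRLp/\delta^3=o(L).$$

By independence, and adding over the two signs of $\lambda$,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{L|\xi|/(2\delta)}\big]\le e^{o(L)}\le1/p .$$

For $r>8\delta$ we have $1+r^2\le e^r\le e^{Lr/(8\delta)}\le p^3e^{Lr/(2\delta)}$. Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal G}(1+\xi^2)\mathbf 1[|\xi|>8\delta]\big]\le p^2 .$$

Also $\mathbb E\big[N_j^2\mathbf 1[N_j\ge2]\big]\le2\,\mathbb EN_j(N_j-1)\le8B^2p^2/\delta^4$.

By (12), the contribution of $j$ to the sum in the lemma is at most a constant, depending only on $R$, times

$$N_j^2\mathbf 1[N_j\ge2]+(1+\xi_j^2)\mathbf 1[|\xi_j|>8\delta]+(1+\xi_j'^2)\mathbf 1[|\xi_j'|>8\delta].$$

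So the sum, restricted to $\mathcal G$, has expectation $O(mp^2/\delta^4)=O(k\delta^6)$. Since $\mathcal G$ holds whp, the lemma follows. ∎

**Proof of Theorem 3.** Use the trivial probe and $R=1$. The padded latents vanish, and $M_{il}=G_{il}$ for $i\le n$.

By (10) and (11), every set $J\subseteq[n]$ with $|J|\le k$ satisfies $\sum_{i\in J}b_i^2\le B^2k\rho$. Since $\rho/\delta^2\to0$, the set $\{i:|b_i|>\delta\}$ has $o(k)$ elements, and the sum of $b_i^2$ over it is $o(k)$. Call $i\le n$ *good* if it is clean and $|b_i|\le\delta$. A clean $i$ has $|u_i-b_i|\le2$, so Lemma 2 gives

$$\sum_{i\text{ not good}}(1+u_i^2)=o_P(k). \tag{13}$$

We have $i\in H_i$, and by (11) every other $l\in H_i$ has $G_{il}<0$. So a good $i$ satisfies $|u_i-x_i|\le9\delta$ if $x_i>0$, and $u_i\le9\delta$ if $x_i=0$.

For fixed $\varepsilon>0$, it follows that whp

$$\#\{i:u_i>2\varepsilon\}\le k\,\nu((\varepsilon,1])+o_P(k)\le K .$$

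Hence $t\to0$ in probability. A good $i$ has $|z_i-x_i|\le9\delta+t$, and whp $z-x$ has at most $K+N\le3k$ nonzero entries. With (13), this gives $\|z-x\|^2=o_P(k)$. Since $\psi(3k)\le3\rho\le1$, (10) yields

$$\|\hat y-y\|^2=\|A(z-x)\|^2=o_P(k).$$

Finally, $\hat y=A_TA_T^\top y$, where $T$ is the set of firing latents. So $\|\hat y\|\le B\|y\|$ always, by (10). The uniform integrability in Lemma 1 now gives $\mathbb E\|\hat y-y\|^2=o(k)$. ∎

**Proof of Theorem 4.** By (6), Lemma 1 and the Cauchy–Schwarz inequality,

$$\mathbb E\|z\|^2=k\mu_2+o(k),\qquad \sum_jz_j\le\|z\|_0^{1/2}\|z\|=O_P(k). \tag{14}$$

For every probe, $\mathbb E|\langle\hat y-y,y'\rangle|\le\sqrt{k\,\mathcal L_{\rm SAE}}=o(k)$. So Lemma 1 gives

$$\sum_jz_ju_j'=\sum_iG_{ii'}\mathbb E[x_if_i(x_i)]+o_P(k). \tag{15}$$

Any random set $J$ of $o_P(k)$ latents is negligible in this sum. Indeed, by (14) and Lemma 2,

$$\sum_{j\in J}z_j|u_j'|\le\|z\|\Big((R+1)^2|J|+\sum_{j\text{ not clean}}u_j'^2\Big)^{1/2}=o_P(k). \tag{16}$$

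This applies in particular to the latents that are not clean.

*Step 1: almost every feature has a latent close to the threshold.* Let $\gamma=\sqrt\delta$ and fix $\varepsilon\in(0,1)$. Choose a deterministic quantile $\theta$ of $t$ with

$$\mathbb P(t>\theta)\le\varepsilon\le\mathbb P(t\ge\theta).$$

With $\max\emptyset=-\infty$, define

$$h_i=\max\{b_j+\varepsilon M_{ji}:j\in[m],\ M_{ji}>\gamma\},\qquad D=\{i:h_i<\theta-8\delta\}.$$

We claim that $|D|=o(n)$. Use the probe with $i'=i$ and $f_i(v)=\mathbf 1[i\in D]\,\mathbf 1[0<v\le\varepsilon]$.

Suppose that $t\ge\theta$ and that a clean latent $j$ has $u_j'>\gamma+8\delta$. By (12), $H_j$ then has exactly one active member $i$, and this member satisfies $i\in D$, $x_i\le\varepsilon$ and $M_{ji}>\gamma$. Therefore $u_j\le h_i+8\delta<t$, and $j$ does not fire.

Thus, on the event $\{t\ge\theta\}$, the left side of (15) is at most

$$(\gamma+8\delta)\sum_jz_j+\sum_{j\text{ not clean}}z_j|u_j'|=o_P(k).$$

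The right side is $p|D|\,\mathbb E\big[v\mathbf 1[v\le\varepsilon]\big]+o_P(k)$, and the expectation here is a positive constant. The event has probability at least $\varepsilon$, so the claim follows.

The claim holds for each fixed $\varepsilon$, so it also holds for some $\varepsilon\to0$ that decreases slowly enough along the sequence. Fix such a choice. Then

$$|D|=o(n),\qquad t\le\theta\text{ whp}.$$

For $i\notin D$, let $\pi(i)$ attain the maximum defining $h_i$, and put $c_i=M_{\pi(i)i}>\gamma$. These objects are deterministic and do not depend on a probe. We do not yet know that $\pi$ is injective.

*Step 2: these latents exhaust the budget.* Take any probe. Call feature $i$ *served* if $i\notin D$, $x_i>\varepsilon+16\gamma$, and $\pi(i)$ is clean.

The first two requirements exclude only $o_P(k)$ active features. So does the third, because $i\in H_{\pi(i)}$ and $\sum_{j\text{ not clean}}N_j=o_P(k)$. Hence $k+o_P(k)$ features are served.

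A served $i$ is the only active member of $H_{\pi(i)}$, so distinct served features have distinct latents. Moreover, $|u_{\pi(i)}-b_{\pi(i)}-c_ix_i|\le8\delta$, and so

$$u_{\pi(i)}\ge h_i+c_i(x_i-\varepsilon)-8\delta>\theta-16\delta+16\gamma^2=\theta .$$

Thus whp all these latents fire, and $\|z\|_0\ge k-o_P(k)$. By bounded convergence and the hypothesis on $\mathbb E\|z\|_0$,

$$\mathbb E\big|\|z\|_0-k\big|=\mathbb E(\|z\|_0-k)+2\,\mathbb E(k-\|z\|_0)_+=o(k).$$

So only $o_P(k)$ other latents fire, and (16) removes them from (15).

For a served $i$, replacing $z_{\pi(i)}u'_{\pi(i)}$ by $(b_{\pi(i)}+c_ix_i)M_{\pi(i)i'}f_i(x_i)$ changes it by at most $8\delta(z_{\pi(i)}+R)$. These changes total $o_P(k)$ by (14). On the right side of (15), apply the law of large numbers and discard the active features that are not served. We obtain, for every probe,

$$\sum_{i\text{ served}}\Big[(b_{\pi(i)}+c_ix_i)M_{\pi(i)i'}-G_{ii'}x_i\Big]f_i(x_i)=o_P(k). \tag{17}$$

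This step remains valid if $D$ is enlarged by any deterministic set of $o(n)$ indices.

*Step 3: calibration.* For $i\notin D$, let

$$F_i(v)=(c_i^2-1)v+c_ib_{\pi(i)}.$$

Use the probe with $i'=i$, with $f_i=\operatorname{sign}F_i$ on $(0,1]$ for $i\notin D$, and with $f_i=0$ for $i\in D$. Then (17) reads $\sum_{i\text{ served}}|F_i(x_i)|=o_P(k)$. Hence $\sum_{i\notin D}\beta_i\min\{1,|F_i(x_i)|\}=o_P(k)$, and the law of large numbers gives

$$\frac1n\sum_{i\notin D}\mathbb E\min\{1,|F_i(v)|\}\to0 .$$

After adding $o(n)$ indices to $D$, the summands tend to zero uniformly.

The law $\nu$ is not a point mass, so it charges two disjoint closed intervals. Each of them therefore contains a point at which $F_i=o(1)$. As $F_i$ is affine, both of its coefficients are $o(1)$. Since $c_i>0$,

$$c_i=1+o(1),\qquad b_{\pi(i)}=o(1)\qquad\text{uniformly in }i\notin D. \tag{18}$$

*Step 4: injectivity.* Pair up the indices within each fiber of $\pi$ on $[n]\setminus D$, leaving at most one unpaired index per fiber. Let $i\mapsto i'$ exchange the members of each pair and fix all other indices. Take $f_i=\mathbf 1_{(0,1]}$ for paired $i$, and $f_i=0$ otherwise.

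For paired $i$ we have $M_{\pi(i)i'}=c_{i'}$, and $G_{ii'}<\delta$ by (11). By (18), the bracket in (17) is then at least $x_i-o(1)$. It follows that $\sum_{i\text{ paired}}x_i=o_P(k)$. By the law of large numbers, only $o(n)$ indices are paired.

Add these indices to $D$. Now $\pi$ is injective outside $D$. Since $m\ge n$, we can redefine it on $D$ to obtain an injection $[n]\to[m]$.

*Step 5: conclusion.* Use the trivial probe. By Step 2 and (18), whp every served $i$ has $z_{\pi(i)}=x_i+o(1)$, uniformly. Hence

$$\langle z,\Pi x\rangle\ge k\mu_2-o_P(k).$$

The left side is non-negative, so its expectation is at least $k\mu_2-o(k)$. With (14),

$$\mathbb E\|z-\Pi x\|^2=\mathbb E\|z\|^2-2\,\mathbb E\langle z,\Pi x\rangle+k\mu_2=o(k),$$

which is (2). If $R=1$, then $\|w_{\pi(i)}-a_i\|^2\le2-2c_i=o(1)$ for $i\notin D$, and it is at most $4$ for $i\in D$. This gives (3). ∎

### A.4 Proofs Related to Section 4.3

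**Proof of Proposition 2.** If all interferences lie in $\{0,-1\}$, the columns form mutually orthogonal singletons and antipodal pairs. ReLU reconstructs the component along each of these exactly, so the loss is zero.

Otherwise $-1<G_{il}<0$ for some $i\ne l$. Scaling $W_m=(W_p,\mathbf 0)^\top$ by $\sqrt c$ multiplies $\hat y$ by $c$. By (6), the derivative of the loss at $c=1$ is

$$2\,\mathbb E\langle\hat y-y,\hat y\rangle=2\sum_{r\ne s}G_{rs}\,\mathbb E[z_rz_s].$$

Every term is non-positive. With positive probability, exactly $i$ and $l$ are active and $|G_{il}|<x_i/x_l<1/|G_{il}|$. On this event, $z_i=x_i+G_{il}x_l$ and $z_l=x_l+G_{il}x_i$ are both positive. So the derivative is strictly negative, and $(W_p,\mathbf 0)^\top$ is not even a local minimizer. ∎

## B Discussions of the Scope

**What is proved.** Recovery is asymptotic and in mean square, so $o(n)$ features may be missed. The theorems hold along arbitrary sequences and therefore hide no dependence on the dimensions, but we have not derived rates. They concern the population loss and do not show that gradient descent finds a near-minimizer.

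**Assumptions beyond those of Cui et al.** The positive result uses a bound on the rows of $W_m$, a width $o(n/(1-S))$, a budget $K\sim k$, and bounded magnitudes that can be arbitrarily small. Example 2 shows that the budget condition cannot be dropped. We do not know whether Theorem 4 remains true without the row bound or at much larger widths.
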